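# A Bounded Number of Blocks Suffices to Maintain EF1 with Linearly Many Adjustments for Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ indivisible goods that arrive one by one at the right end of a line. After each arrival, the goods must be allocated to $n$ agents so that the allocation is *envy-free up to one item (EF1)*. Changing the owner of a good costs one adjustment. Yang showed that $\Omega(T^2)$ adjustments are unavoidable if each agent must hold a single block of consecutive goods. Without any contiguity constraint, the best published bound for three or more agents with arbitrary additive valuations is $O(T^{3/2})$.

For nonnegative additive valuations, we give a deterministic online EF1 algorithm that always uses at most $n^{O(1)}$ blocks and makes $n^{O(1)}\cdot T$ adjustments in total. The number of blocks does not depend on $T$, and neither bound depends on the values. For every fixed $n\ge2$, the number of adjustments is asymptotically optimal even among algorithms that ignore contiguity. We prove the analogous result for exact envy-freeness on a growing cake with piecewise constant densities. The polynomials in $n$ have large degree, and we make no claim about running time.

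We also show that a few extra blocks do not help: for $n\ge 12$, maintaining EF1 with $n+\lfloor (n-12)/68\rfloor$ blocks requires $\Omega(T^2/n^3)$ adjustments.

## 1 Introduction

A basic goal in fair division is to share goods so that no agent prefers the bundle of another. For indivisible goods this is often impossible, and the standard relaxation is *envy-freeness up to one item (EF1)* [9, 18]. EF1 allocations always exist. They exist even if the goods lie on a line and each agent must receive one interval [6, 16].

When goods arrive over time, irrevocable decisions cannot keep the allocation EF1 [4]. He, Procaccia, Psomas and Zeng [14] therefore allow earlier goods to be reassigned, and count these *adjustments*. For additive valuations they show that two agents need $\Theta(T)$ adjustments. For any larger fixed number of agents, they leave a gap between $\Omega(T)$ and $O(T^{3/2})$.

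Yang [23] obtains $O(mT)$ adjustments when each agent has at most $m$ distinct item values. Yang also introduces the contiguous version of the model, in which goods are placed on a line in arrival order, like shelves added to a library. For nonidentical valuations the answer there is negative: $\Omega(T^2)$ adjustments are needed, even for two agents with binary valuations. No algorithm is asymptotically better than starting afresh in each round.

The two settings are extremes. One gives each agent a single block, and the other permits a bundle to break into arbitrarily many fragments. A library could tolerate a subject being shelved in several places, as long as the number of places does not keep growing with the collection. We ask whether this much freedom makes fairness cheap to maintain.

### 1.1 Our Contributions

Our main result is that a number of blocks depending only on $n$ already gives the optimal dependence on $T$.

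**Theorem 1.1.** *For $n\ge2$ agents with nonnegative additive valuations, there is a deterministic online algorithm that returns in every round an EF1 allocation with $O(n^{34}\log^3 n)$ blocks. For every $T$, it makes $O(n^{23}\log^2 n\cdot T)$ adjustments in the first $T$ rounds.*

In particular, Theorem 1.1 closes the gap of He et al. for every fixed $n$. It also applies to Yang's approximate proportionality notion PROPa, which is implied by EF1 [23]. We have not optimized the exponents.

The quadratic barrier is not an artifact of allowing exactly one block per agent. It persists when the number of extra blocks is a small constant fraction of $n$ (Theorem 5.1). Table 1 summarizes the results.

**Table 1.** Adjustments needed to maintain EF1 for additive valuations and fixed $n\geq 3$.

| Total number of blocks | Previous bounds | This paper |
|---|---|---|
| $n$ | $\Theta(T^2)$ [23] | |
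| $n+\lfloor (n-12)/68\rfloor$, for $n\ge12$ | $\Omega(T)$, $O(T^2)$ | $\Theta(T^2)$ |
| a large enough polynomial in $n$ | $\Omega(T)$, $O(T^2)$ | $\Theta(T)$ |
| unrestricted | $\Omega(T)$, $O(T^{3/2})$ [14] | $\Theta(T)$ |

The proof of Theorem 1.1 has two parts. Section 3 treats the goods as divisible and maintains exact envy-freeness with boundedly many cuts and linear movement. The logarithmic method of Bentley and Saxe [5] would lose a factor $\log T$ in both quantities. We avoid this loss by observing that cuts which only move right create envy only to the extent that agents disagree. Disagreement can in turn be converted into trades that reduce envy, and boundedly many recent trades outweigh the envy from the entire past.

Section 4 rounds the fractional allocation. We set aside $n^{O(1)}$ goods, chosen online. They suffice to turn any envy-free allocation of the other goods with few split items into an EF1 allocation, without moving any unsplit item.

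### 1.2 Related Work

**Dynamic fair division.** The closest works are [14] and [23]. Huang and Teh [15] require reassignments to leave every agent at least as well off, but do not limit their number. Amanatidis et al. [3] let the algorithm keep items in a buffer, and obtain EF1 with a buffer whose size depends on the number of distinct values. Gupta et al. [12] maintain low discrepancy with little recourse. Their guarantee is an additive error bound and involves no contiguity.

**Fair division with few cuts.** Alon and Graur [2] study the number of cuts in irrevocable online necklace splitting. Advani et al. [1] study the update time of dynamic necklace splitting. In the offline setting, Lin et al. [17] and Dupré la Tour and Igarashi [11] find EF1 allocations with few queries. The latter combine a sparse fractional allocation with a small set of reserved goods, as we do. Their completion step exchanges whole bundles, which may cost $\Omega(T)$ adjustments in a single round.

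**Techniques.** Several ingredients come from earlier work.

- Lemma 3.2 adapts the moving-knife construction of connected equitable divisions; see Segal-Halevi and Sziklai [20].
- Using a disagreement to build an advantage that absorbs other errors goes back to Brams and Taylor [8].
- Our pair filter uses the doubling idea of Chan's streaming algorithm for width [10].
- The rounding uses the isolation argument of Mulmuley, Vazirani and Vazirani [19] and the longest-path payments of Halpern and Shah [13].
- Running round-robin in a topological order of the envy graph follows Biswas and Barman [7].

## 2 Preliminaries

Let $N=[n]$ be the set of agents, with $n\ge2$. Item $g_t$ arrives in round $t$, when the values $v_i(g_t)\ge0$ are revealed. Valuations are additive. In round $t$, the algorithm returns a partition $A^t=(A^t_1,\dots,A^t_n)$ of $M_t=\{g_1,\dots,g_t\}$. Each item of $M_{t-1}$ with different owners in $A^{t-1}$ and $A^t$ counts as one *adjustment*. A *block* is a maximal run of consecutive items with the same owner.

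The *envy* of $i$ for $j$ in $A$ is $v_i(A_j)-v_i(A_i)$, which may be negative. The *envy graph* has an edge $(i,j)$ when it is positive.

**Definition 2.1.** An allocation $A$ is *EF1* if, whenever the envy of $i$ for $j$ is positive, it is at most $v_i(g)$ for some $g\in A_j$.

In the *divisible setting*, the item arriving in step $t$ is the interval $(t-1,t]$, over which each agent's value for it is spread uniformly. A *division with $k$ cuts* cuts the cake $(0,t]$ at $k$ points and assigns each resulting interval to an agent. It is *envy-free* if no envy is positive. The *movement* in step $t$ is the length of the part of $(0,t-1]$ that changes owner. For a step function $f$, we write $v_i(f)=\int f\,dv_i$.

We use two classical results.

**Lemma 2.2** (Stromquist and Woodall [21]). *Given $d$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $d$ subintervals contains exactly a $\theta$ fraction of each measure.*

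**Lemma 2.3** (Steinitz lemma; Grinberg and Sevast'yanov [22]). *Finitely many vectors of norm at most $1$ that sum to zero in a $d$-dimensional normed space can be ordered so that every prefix sum has norm at most $d$.*

A *$\theta$-portion* of an interval $W$ is a finite union of subintervals that has a $\theta$ fraction of the length of $W$ and of every $v_i(W)$. By concatenating its intervals and applying Lemma 2.2, a $\theta$-portion can be split into a $\theta'$-portion and a $(\theta-\theta')$-portion with $O(n)$ new cuts, for any $0\le\theta'\le\theta$.

The following lemma will be the last step of the rounding.

**Lemma 2.4.** *Let $B$ be an allocation of some items with an acyclic envy graph, and let $U$ be the set of remaining items. Suppose that for each agent $i$ there is a number $H_i$ such that her envy for every agent is at most $H_i$, and $U$ contains $n$ items each worth at least $H_i$ to her. Then $B$ extends to an EF1 allocation of all items.*

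*Proof.* Order the agents so that $i$ precedes $j$ whenever $(i,j)$ is an envy edge, and run round-robin on $U$ in this order. Let $U_i$ be the set of items picked by $i$, and let $o_i$ be her first pick.

If $j$ precedes $i$, then $v_i(B_i)\ge v_i(B_j)$ and $v_i(U_i)\ge v_i(U_j\setminus\{o_j\})$. If $i$ precedes $j$, then $v_i(U_i\setminus\{o_i\})\ge v_i(U_j\setminus\{o_j\})$ and $v_i(o_i)\ge H_i$. In both cases, removing $o_j$ eliminates the envy of $i$ for $j$. ∎

## 3 Divisible Setting

In this section we prove the following theorem.

**Theorem 3.1.** *In the divisible setting, there is a deterministic online algorithm that maintains an envy-free division with $O(n^{11}\log n)$ cuts. Its total movement in the first $T$ steps is $O(n^9\log n\cdot T)$.*

Let $q=n(n-1)$ be the number of ordered pairs of agents, and set
$$\delta=\frac1{4qn},\qquad \varepsilon=\frac{\delta}{12q},\qquad K=\left\lceil\frac{\log(21/\varepsilon)}{\log(1+\varepsilon)}\right\rceil=O(n^5\log n).$$

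### 3.1 Sweeping an Interval

For an interval $W$ with integer endpoints, define the *disagreement* of $i$ with $j$ on $W$ by
$$D_{ij}(W)=\min_{r\in\mathbb R}\ \max_{I\subseteq W}\ |v_i(I)-r\,v_j(I)|,$$
where $I$ ranges over subintervals. It suffices to consider subintervals with integer endpoints, since densities are constant on items. Note that $D_{ij}$ is monotone under inclusion.

**Lemma 3.2.** *For every integer $s\ge0$, one can construct online divisions $\mathrm{Sweep}(s,t)$ of $(s,t]$, for $t=s,s+1,\dots$, with the following properties.*

1. *Agent $l$ receives $(p_{l-1}(t),p_l(t)]$, where $s=p_0(t)\le\dots\le p_n(t)=t$, and each $p_l(t)$ is nondecreasing in $t$.*
2. *The envy of $i$ for $j$ is at most $2D_{ij}((s,t])$.*

*Proof.* Let $V_l(t)=v_l((s,t])$, and let $h_l(t)$ be the value of agent $l$ for her own interval, so that $h_l(s)=0$. We choose the cuts so that, for some $\lambda_t\in[0,1]$,
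$$h_l(t)=\max\{h_l(t-1),\ \lambda_tV_l(t)\}\quad\text{for all } l.\tag{1}$$

Suppose first that all densities are positive, and extend them by $1$ to the right of $t$. For $\lambda\in[0,1]$, let $p_0^\lambda=s$ and define $p_1^\lambda,\dots,p_n^\lambda$ successively by
$$v_l((p^\lambda_{l-1},p^\lambda_l])=\max\{h_l(t-1),\lambda V_l(t)\}.$$
These points are continuous and nondecreasing in $\lambda$. At $\lambda=0$ they are the old cuts, so $p_n^0=t-1$. At $\lambda=1$ we have $p_n^1\ge p_1^1=t$. Hence some $\lambda_t$ gives $p_n^{\lambda_t}=t$.

In general, add $\eta>0$ to all densities, recompute $h_l(t-1)$ from the old cuts, and apply this argument. Let $\eta\to0$ along a sequence on which $\lambda_t$ and the new cuts converge. The limit satisfies (1) and the first property.

For the second property, let $t>s$ and let $r$ attain $D=D_{ij}((s,t])$. By (1), there is $\tau\le t$ with $h_j(t)=\lambda_\tau V_j(\tau)$. The value of $i$ for the interval of $j$ is therefore at most
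$$r\,h_j(t)+D=\lambda_\tau\, rV_j(\tau)+D\le\lambda_\tau V_i(\tau)+2D\le h_i(t)+2D.\qquad∎$$

### 3.2 Epochs and Trades

Fix an ordered pair $c=(i,j)$, and write $x=v_i$, $y=v_j$ and $\ell_r=x-ry$. The pair divides the cake online into consecutive intervals $J_1,J_2,\dots$, called *epochs*. Consecutive epochs are grouped into *phases*. The *anchor* $\Phi_e$ of $J_e$ is the last phase completed before $J_e$ begins, or the empty set if there is none.

Each new item joins the current epoch $J_e$, whose *strength* is
$$\sigma_e=\min_{r\in\mathbb R}\max\big\{|\ell_r(I)| : I=\Phi_e\text{ or $I$ is a subinterval of }J_e\big\}.$$
Let $S_e=\sigma_1+\dots+\sigma_e$, with $S_0=0$. Epochs and phases end by the following rules.

- The epoch $J_e$ is completed in the first step in which $\sigma_e>\varepsilon S_{e-1}$.
- When an epoch is completed, its phase is also completed if the $y$-value of the phase is at least that of all the cake to its left.

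By the second rule, the cake to the left of the phase containing $J_e$ has $y$-value at most $2y(\Phi_e)$. If that phase begins with $J_d$ and $d<e$, then it was not completed by $J_{e-1}$, so
$$y(J_d\cup\dots\cup J_{e-1})<2y(\Phi_e).\tag{2}$$
In particular, $y(\Phi_e)>0$ in this case. In all cases,
$$y(J_1\cup\dots\cup J_{e-1})\le4y(\Phi_e).\tag{3}$$

Disagreement is not subadditive: two intervals can each have none while their union has a lot. The anchors are introduced to overcome this.

**Lemma 3.3.** *If $J_e$ is completed, then $D_{ij}(J_1\cup\dots\cup J_e)\le21S_e$.*

*Proof.* Let $r_h$ attain $\sigma_h$. Let $\Delta_h$ be the maximum of $|\ell_{r_h}(I)|$ over subintervals $I$ of $J_1\cup\dots\cup J_h$, and let $\eta_h=|\ell_{r_h}(\Phi_{h+1})|$. Then $|r_{h+1}-r_h|\,y(\Phi_{h+1})\le\eta_h+\sigma_{h+1}$. Splitting an interval at the left end of $J_{h+1}$ and using (3), we obtain
$$\Delta_{h+1}\le\Delta_h+4(\eta_h+\sigma_{h+1})+\sigma_{h+1}.$$

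If $J_h$ does not complete a phase, then $\Phi_{h+1}=\Phi_h$ and $\eta_h\le\sigma_h$. Otherwise $\Phi_{h+1}=J_d\cup\dots\cup J_h$ for some $d$, and all these epochs have anchor $\Phi_h$. Put $\Sigma=\sigma_d+\dots+\sigma_h$. For $d\le a<h$ we have $|r_a-r_h|\,y(\Phi_h)\le\sigma_a+\sigma_h\le\Sigma$. By (2),
$$\eta_h\le\Sigma+\sum_{a=d}^{h-1}|r_a-r_h|\,y(J_a)\le3\Sigma.$$
Phases are disjoint, so $\sum_{h<e}\eta_h\le4S_e$. Since $\Delta_1\le\sigma_1$, it follows that $\Delta_e\le5S_e+16S_e$. ∎

Next we turn the strength of an epoch into a trade.

**Lemma 3.4.** *For every completed epoch $J_e$ there is a function $f_e=\alpha\mathbf 1_I+\alpha'\mathbf 1_{I'}$ such that*
$$|\alpha|+|\alpha'|\le1,\qquad y(f_e)=0,\qquad x(f_e)=\sigma_e,$$
*where each of $I,I'$ is $\Phi_e$ or a subinterval of $J_e$. Moreover, $\sum_e|f_e|\le4$ at every point.*

*Proof.* Let $I$ range over $\Phi_e$ and the subintervals of $J_e$ with integer endpoints. By linear programming duality,
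$$\sigma_e=\max\Big\{\sum_I\alpha_Ix(I)\ :\ \sum_I\alpha_Iy(I)=0,\ \sum_I|\alpha_I|\le1\Big\}.$$
After splitting each $\alpha_I$ into positive and negative parts, this program has two constraints besides nonnegativity. A basic optimal solution thus has at most two nonzero coefficients, and gives $f_e$.

A point lies in one epoch, whose function contributes at most $1$ to the sum. It also lies in one phase $\Phi$, and all other contributions come from epochs with anchor $\Phi$. For such an epoch, the coefficient $\beta_e$ of $\Phi$ satisfies $|\beta_e|\le1$. It also satisfies $|\beta_e|\,y(\Phi)\le y(J_e)$, since $y(f_e)=0$. The latest of these epochs contributes at most $1$, and by (2) the others contribute at most $2$ in total. ∎

Let $\chi_l=1$ if $v_l(f_e)>0$ and $\chi_l=0$ otherwise, and let $\bar\chi$ be the average of $\chi_1,\dots,\chi_n$. The *trade* of $J_e$ changes the fractional share of agent $l$ by the function $\delta(\chi_l-\bar\chi)f_e$. These changes sum to zero. The envy of any agent $l$ for any agent $l'$ changes by
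$$\delta(\chi_{l'}-\chi_l)\,v_l(f_e)\le0.\tag{4}$$
Since $\chi_i=1$ and $\chi_j=0$, the envy of $i$ for $j$ decreases by exactly $\delta\sigma_e$.

The last $K$ completed epochs are *live*, and earlier ones are *expired*. The pair *lists* its live epochs, their nonempty anchors, and its last completed phase. The union of the listed intervals is its *window*, and their endpoints are its *marks*. We regard $0$ as a permanent mark.

**Lemma 3.5.**

1. *The window is a union of at most two intervals.*
2. *Each epoch or phase is listed during a single interval of time, which starts at its completion.*
3. *The only point that can become a mark in step $t$ is $t$.*

*Proof.* The live epochs form an interval. Every listed phase, other than the anchor of the oldest live epoch, contains a live epoch. This proves the first claim.

The second claim is clear for epochs. A phase is listed from its completion until the last epoch of the next phase expires.

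Hence an interval that becomes listed in step $t$ has right endpoint $t$. Its left endpoint is $0$ or the right endpoint of the preceding epoch or phase, which was listed in step $t-1$. This proves the third claim. ∎

### 3.3 Upper Bound for Envy-Freeness

We run the construction above for all $q$ ordered pairs. At any time there are at most $\mu=3q(K+1)+1$ marks. Algorithm 1 carries out the live trades inside the windows and sweeps everything else.

> **Algorithm 1: Envy-Free Algorithm for a Growing Cake (step $t$)**
>
> 1. Update the epochs and phases of all pairs. The marks cut $(0,t]$ into *pieces*. A piece is *covered* if it lies in some window. Otherwise it is disjoint from all windows and is *free*.
> 2. Divide each free piece $(s,s']$ by $\mathrm{Sweep}(s,s')$.
> 3. Cut the covered pieces into *cells* at the endpoints of the intervals $I,I'$ of Lemma 3.4, for all live epochs of all pairs.
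> 4. Partition each cell $W$ that was not a cell in step $t-1$ into $qn$ *slots* $W_{c,l}$, one for each pair $c$ and agent $l$, each a $\frac1{qn}$-portion of $W$. Other cells keep their slots. By default, agent $l$ owns $W_{c,l}$.
> 5. On a cell $W$, the live trades of a pair $c$ sum to a constant vector $z^c(W)\in\mathbb R^n$ whose entries sum to zero. Write it as at most $n-1$ transfers from agents with negative entries to agents with positive entries. For a transfer of amount $\theta$ from $l$ to $l'$, cut a $\theta$-portion of $W$ out of $W_{c,l}$ and give it to $l'$. Recompute these transfers only if $W$ is new or $c$ has just completed an epoch.

The slots are large enough for the transfers, because $|z^c_l(W)|\le4\delta=1/(qn)$ by Lemma 3.4.

*Proof of Theorem 3.1.* We verify the three guarantees in turn.

**Envy-freeness.** The left endpoint of a free piece is a mark. Unless it is $0$, it must be the right end of one of the at most two intervals that form some window. Hence there are at most $2q+1\le3q$ free pieces.

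Fix a pair $(i,j)$. Let $S$ be the total strength of its completed epochs, and $S'$ that of its expired epochs. Since $S_e\ge(1+\varepsilon)S_{e-1}$ for completed epochs, we have $21S'\le\varepsilon S$. In particular, $S'\le S/2$.

A free piece $W$ avoids the live epochs of this pair. So it lies in the union of the expired epochs, or in the unfinished epoch. By Lemma 3.3 in the first case and the rule for ending epochs in the second, $D_{ij}(W)\le\varepsilon S$. By Lemma 3.2, the free pieces contribute at most $6q\varepsilon S=\delta S/2$ to the envy of $i$ for $j$.

On the covered pieces, the default division contributes zero envy, and all live trades are carried out exactly. By (4), no trade increases envy. The trades of $(i,j)$ decrease the envy of $i$ for $j$ by $\delta(S-S')\ge\delta S/2$. Thus the total envy is at most zero.

**Cuts.** There are at most $\mu+4qK$ cells. Each is divided into $O(qn)$ portions, at a cost of $O(n)$ cuts per portion. The free pieces add $O(qn)$ cuts. The total is $O(q^2n^2K)=O(n^{11}\log n)$.

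**Movement.** Fix a point $\xi$ of the cake. First consider the steps after which $\xi$ lies in a free piece. The point belongs to one epoch and one phase of each pair. By Lemma 3.5, these steps therefore form at most $2q+1$ intervals of time.

No mark is created to the left of $\xi$ after its arrival, so the left endpoint of its piece changes at most $\mu$ times. The steps under consideration thus split into at most $2q+1+\mu$ runs, in each of which the left endpoint is fixed. The right endpoint never decreases, again by Lemma 3.5. By Lemma 3.2, the index of the owner of $\xi$ is nonincreasing within a run. Including its first step, a run causes at most $n$ changes of owner. This gives $O(n\mu)$ changes.

Next consider the steps in which $\xi$ lies in a new cell. In such a step, one of the following happens.

- An epoch or phase containing $\xi$ becomes listed. This happens at most $2q$ times.
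- An interval containing $\xi$ remains listed, but the piece containing $\xi$ changes. Then a mark inside that interval disappears. No marks are created there after the interval is listed, so this happens at most $2q\mu$ times.
- The piece is unchanged and stays covered, but its subdivision into cells changes. A subdivision point in the interior of a piece comes from a live epoch containing the piece. So an epoch containing $\xi$ is completed or expires, which happens at most $2q$ times.

Integrating over $\xi$, the two kinds of steps account for movement $O(q\mu T)$.

All other movement comes from recomputing transfers in surviving cells. When $c$ completes an epoch, this affects only the portions transferred for $c$ just before or just after the step. At any time these portions have total length at most $n\delta\sum_{e\text{ live}}\int|f_e|$. Each epoch is counted at most $2K$ times, and $\sum_e\int|f_e|\le4T$ by Lemma 3.4. Summing over pairs gives at most $8qn\delta KT=2KT$.

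The total movement is $O(q\mu T)=O(n^9\log n\cdot T)$. ∎

## 4 Indivisible Setting

A division with $k$ cuts splits at most $k$ items. Assigning these items arbitrarily leaves an envy of $O(k)$ items, and may also create envy cycles. We cannot afford to remove such cycles by exchanging bundles. Instead, we keep a small pool of items out of the cake and use it to repair the rounding errors.

### 4.1 Filters

A *filter* receives items one at a time, holds a few of them, and passes on each item that it stops holding or does not take. We use two kinds.

A *value filter* for agent $i$ holds one item of maximum $v_i$-value among those it has received.

A *pair filter* for agents $i<j$ is defined with $x=v_i$, $y=v_j$ and $\ell_r=x-ry$. For a set $F$ of items, let $d(F)=\min_r\max_{g\in F}|\ell_r(g)|$. The filter holds a *pivot* item $a$ and a set $F$ of at most two items. On receiving its first item $g$, it sets $a=g$ and $F=\{g\}$. On receiving a later item $g$, it makes two updates in order:

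1. If $d(\{a,g\})>d(F)$, it sets $F=\{a,g\}$.
2. If $y(g)>2y(a)$, it sets $a=g$.

**Lemma 4.1.** *For every $r\in\mathbb R$ and every item $g$ received so far, the pair filter holds an item $g'$ with $|\ell_r(g')|\ge|\ell_r(g)|/9$.*

*Proof.* Let $\beta$ be the maximum of $|\ell_r|$ over the held items. Since $d(F)$ never decreases, every set $\{a,g\}$ examined so far satisfies $d(\{a,g\})\le d(F)\le\beta$.

Suppose that $d(\{g,h\})\le\beta$, with the minimum attained at $r'$, and that $y(g)\le\theta\,y(h)$. Then
$$|\ell_r(g)|\le\beta+\theta\,|r-r'|\,y(h)\le\beta+\theta\big(\beta+|\ell_r(h)|\big).$$
Apply this with $\theta=1/2$ to successive pivots, going backward from the current one. By induction, $|\ell_r|\le3\beta$ on all past pivots. For any other item $g$, apply it with $\theta=2$ and with $h$ the pivot at the time $g$ was received. This gives $|\ell_r(g)|\le9\beta$. ∎

A *layer* consists of the $n$ value filters and the $\binom n2$ pair filters, connected in series. Given an integer $k\ge n$, define
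$$C=n(k+2n),\qquad L_0=10n^3C,\qquad \Gamma=n^3L_0,$$
$$L_1=2nL_0,\qquad L_2=2n(n+1)(2k+\Gamma+2n),\qquad Z=2k+\Gamma+nL_2.$$
A *band* consists of $L_1+L_2$ layers in series. The *pipeline* consists of $n$ layers followed by $n(\lceil\log_2Z\rceil+1)+1$ bands.

Arriving items enter the first filter. Items passed on by the last filter are *released*, and the held items form the *pool*. The size of the pool is always at most some $P=O(n^{12}k\log k)$.

### 4.2 Rounding

A *fractional allocation* divides each item among the agents, and valuations extend linearly. An item is *split* if no agent receives all of it.

**Theorem 4.2.** *Let $R$ be the set of released items. Let $X$ be an envy-free fractional allocation of $R$ with at most $k$ split items. Then there is an EF1 allocation of $R$ and the pool in which every unsplit item of $R$ has the same owner as in $X$.*

*Proof.* If $R=\emptyset$, use round-robin. Otherwise every filter holds an item. Let $H_i$ be the value to $i$ of the item in her value filter in layer $n$. Her value filters in the first $n$ layers hold $n$ items each worth at least $H_i$ to her.

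We will allocate $R$ and some items from one band so that the envy graph is acyclic and each agent $i$ has envy at most $H_i$. Lemma 2.4 then completes the proof.

**Step 1: choosing a band.** Let $a_i^b$ be the value to $i$ of the item in her last value filter in band $b$, and let $a_i^0=H_i$. This sequence is nonincreasing. Every item in band $b$, in a later band, or in $R$ is worth at most $a_i^{b-1}$ to $i$. Each of her value filters in band $b$ holds an item worth at least $a_i^b$ to her. In band $b$, we call agent $i$

- *null* if $a_i^{b-1}=0$;
- *flat* if $a_i^b\ge a_i^{b-1}/2>0$;
- *steep* if she is not flat, $a_i^b>0$, and $Za_i^{b-1}\le H_i$.

If she is none of these, there are two possibilities. The first is $a_i^b=0<a_i^{b-1}$, which holds for at most one $b$. The second is that $a_i^{b-1}>H_i/Z$ and $a_i^b<a_i^{b-1}/2$, which holds for at most $\lceil\log_2Z\rceil$ values of $b$. So we can fix a band $b$ in which every agent is null, flat or steep.

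Let $N'$ be the set of non-null agents. Let $Q$ be the set of $nL_2$ items in the value filters of the last $L_2$ layers of the band. For $i\in N'$ we have $v_i(Q)\ge L_2a_i^b>0$. For $i,j\in N'$, define
$$u_i=\frac{v_i}{v_i(Q)},\qquad \rho_{ij}=\max_{g\in Q\cup R}|u_i(g)-u_j(g)|,\qquad \eta=\frac2{L_2}.$$
If $i$ is flat, then $u_i(g)\le a_i^{b-1}/v_i(Q)\le\eta$ for every item $g$ in the band or in $R$. In particular, $\rho_{ij}\le\eta$ if both $i$ and $j$ are flat.

For a tuple $B$ of bundles and $i\in N'$, write $E_{ij}(B)=u_i(B_j)-u_i(B_i)$. For a simple directed cycle $\gamma$ on agents of $N'$, define
$$E_\gamma(B)=\sum_{(i,j)\in\gamma}E_{ij}(B)=\sum_{(i,j)\in\gamma}(u_i-u_j)(B_j),\qquad \rho_\gamma=\sum_{(i,j)\in\gamma}\rho_{ij}.\tag{5}$$

Obtain $B^0$ from $X$ by giving each split item to agent $1$. Each bundle changes by fractions of at most $k$ items of $R$. Since $X$ is envy-free, (5) gives
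$$E_\gamma(B^0)\le k\rho_\gamma.\tag{6}$$

**Step 2: creating slack on every cycle.** We find disjoint sets $Y_i$, for $i\in N'$, in the first $L_1$ layers of the band. They will contain at most $\Gamma$ items in total and satisfy
$$E_\gamma(Y)\le-(k+2n)\rho_\gamma\quad\text{for every cycle }\gamma.\tag{7}$$

Consider $i<j$ in $N'$ with $\rho_{ij}>0$. Each of their $L_1$ pair filters in these layers has received all of $Q\cup R$. By Lemma 4.1, each holds an item on which $|u_i-u_j|\ge\rho_{ij}/9$. On at least $nL_0$ of these items, $u_i-u_j$ has the same sign. Form $|N'|$ disjoint lists of length $L_0$ from them. Lists of different pairs come from different filters, so all lists are disjoint.

Now form $|N'|$ random *packs*. Each pack is assigned its own list from each such pair. It consists of a uniformly random nonempty prefix of each of its lists, chosen independently. The packs contain at most $n\binom n2L_0\le\Gamma$ items.

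The *weight* of a bijection between $N'$ and the packs is the sum of the agents' $u$-values for their packs. Let $w(G,i)$ be the maximum weight of a bijection that gives pack $G$ to $i$. Then $w(G,i)-w(G,j)$ equals $(u_i-u_j)(G)$ plus a term that depends only on the other packs.

Suppose $\rho_{ij}>0$, and condition on all choices except the prefix that $G$ takes for the pair $\{i,j\}$. The difference $w(G,i)-w(G,j)$ then has $L_0$ equally likely values, spaced at least $\rho_{ij}/9$ apart. Hence
$$\Pr\big[\,|w(G,i)-w(G,j)|<C\rho_{ij}\,\big]\le\frac{18C}{L_0}.$$
If $\rho_{ij}=0$, this event is empty. There are at most $n^3/2$ such events, and their probabilities sum to at most $9/10$. Fix packs for which none occurs, and let $Y$ be a maximum-weight bijection.

Take a cycle $\gamma$ and an edge $(i,j)$ of it. Giving every agent on $\gamma$ the pack of her successor changes the weight by $E_\gamma(Y)$, and gives $Y_j$ to $i$. Since $w(Y_j,j)$ is the overall maximum,
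$$E_\gamma(Y)\le w(Y_j,i)-w(Y_j,j)\le-C\rho_{ij}.$$
Choosing the edge with the largest $\rho_{ij}$ proves (7).

Let $B^1$ be obtained by adding each $Y_i$ to $B_i^0$. By (6) and (7),
$$E_\gamma(B^1)\le-2n\rho_\gamma.\tag{8}$$
Since $X$ is envy-free, we also have, for all $i,j\in N$,
$$v_i(B_j^1)-v_i(B_i^1)\le(2k+\Gamma)\,a_i^{b-1}.\tag{9}$$

**Step 3: paying the flat agents with items of $Q$.** To each $g\in Q$ associate the vector with coordinates $(u_i(g)-u_j(g))/\rho_{ij}$, indexed by the pairs with $\rho_{ij}>0$. These vectors have maximum norm at most $1$ and span a space of dimension at most $n$. They sum to zero because $u_i(Q)=1$ for all $i\in N'$. By Lemma 2.3, we can order $Q$ so that every set $I$ of consecutive items in this order satisfies
$$|u_i(I)-u_j(I)|\le2n\rho_{ij}\quad\text{for all }i,j\in N'.\tag{10}$$
For pairs with $\rho_{ij}=0$, this holds trivially. The bound does not depend on the size of $I$, which lets us use $Q$ as money.

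Let $\omega=(2k+\Gamma+2n)\eta=1/(n(n+1))$. In the complete directed graph on the flat agents, give edge $(i,j)$ the length $E_{ij}(B^1)+2n\rho_{ij}$. By (9), every length is at most $\omega$. By (8), no cycle has positive length. Let $\pi_i$ be $\omega$ plus the maximum length of a path starting at $i$, where the empty path is allowed. Then $\omega\le\pi_i\le n\omega$, and for flat $i\ne j$,
$$\pi_i\ge E_{ij}(B^1)+2n\rho_{ij}+\pi_j.\tag{11}$$

The flat agents now take turns. Agent $i$ takes the shortest initial segment $Q_i$ of what remains of $Q$ such that $u_i(Q_i)\ge\pi_i$. To see that this is possible, note that by (10) each earlier segment satisfies
$$u_i(Q_j)\le\pi_j+\eta+2n\eta\le(n+1)\omega=1/n.$$
So the remainder has $u_i$-value at least $1/n\ge\pi_i$. Let $B$ be obtained by adding $Q_i$ to $B_i^1$ for every flat $i$.

**Step 4: checking the hypotheses of Lemma 2.4.** By (5), (8) and (10), $E_\gamma(B)\le0$ for every cycle $\gamma$. So there is no envy cycle within $N'$. Null agents value every item of $B$ at zero and envy nobody. Thus the envy graph is acyclic.

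By (9), the envy of a steep agent $i$ is at most $(2k+\Gamma+|Q|)\,a_i^{b-1}=Za_i^{b-1}\le H_i$.

Finally, let $i$ be flat. If $j$ is not flat, then $E_{ij}(B)\le\omega-\pi_i\le0$. If $j\neq i$ is flat, let $g$ be the last item of $Q_j$. The minimality of $Q_j$ and (10) give $u_i(Q_j\setminus\{g\})\le\pi_j+2n\rho_{ij}$. By (11),
$$E_{ij}(B)\le E_{ij}(B^1)+\pi_j+2n\rho_{ij}+u_i(g)-\pi_i\le u_i(g).$$
So the envy of $i$ for $j$ is at most $v_i(g)\le H_i$. The first $n$ layers are unused, and Lemma 2.4 applies. ∎

### 4.3 Upper Bound for EF1

Let $k=O(n^{11}\log n)$, with $k\ge n$, bound the number of cuts in Theorem 3.1. Build the pipeline for this $k$, so that $P=O(n^{23}\log^2n)$. Algorithm 2 combines the two parts. Randomness was used only to prove the existence of suitable packs, so all choices can be made by fixed rules.

> **Algorithm 2: EF1 Algorithm with Few Blocks (round $t$)**
>
> 1. Feed $g_t$ into the pipeline.
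> 2. Append each newly released item to the cake, in order of release, and run one step of Algorithm 1 for it.
> 3. Apply Theorem 4.2 to the fractional allocation induced by the current division, and return the result.

The order of the cake differs from the order of the line, so the bound on blocks needs an argument.

*Proof of Theorem 1.1.* Every returned allocation is EF1 by Theorems 3.1 and 4.2.

An item can be adjusted in round $t$ only in three cases: it was in the pool after round $t-1$, it is split in round $t-1$ or $t$, or its whole unit interval changed owner in the cake. The first two cases cover at most $P+2k$ items. The third is bounded by the movement of Algorithm 1, which performs at most $T$ steps. The total number of adjustments is therefore at most
$$(P+2k)T+O(n^9\log n\cdot T)=O(n^{23}\log^2n\cdot T).$$

To count blocks, let $R_s$ be the set of the first $s$ released items. If the $s$-th release occurs in round $\tau$, then $R_s\subseteq M_\tau$. Moreover, every item of $M_\tau\setminus R_s$ is $g_\tau$ or was in the pool after round $\tau-1$. Thus $R_s$ is a prefix of the line with at most $P+1$ items removed. It separates at most $2P+3$ pairs of neighboring items.

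Now fix a round. If the $s$-th and $(s+1)$-th released items have different owners, there is a cut in $(s-1,s+1)$. This happens for at most $2k$ values of $s$. Any two released items with different owners are separated by one of the corresponding sets $R_s$. In addition, at most $2P$ pairs of neighbors contain a pool item. Hence the number of blocks is at most
$$2k(2P+3)+2P+1=O(n^{34}\log^3n).\qquad∎$$

## 5 Lower Bound for Few Extra Blocks

We now show that a quadratic lower bound persists with a linear number of extra blocks. It holds for bounded values, and even if all items are known in advance.

**Theorem 5.1.** *Let $n\ge12$ and $d=\lfloor(n-12)/68\rfloor$. There is a sequence of items with additive values in $[1/2,3/2]$ on which every algorithm that maintains EF1 with at most $n+d$ blocks makes $\Omega(T^2/n^3)$ adjustments, provided that $T\ge c_0n^2$ for an absolute constant $c_0$.*

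*Proof.* Let $\Lambda=9\cdot10^6n$ and $w(s)=\sin(2\pi s/\Lambda)$. Define
$$v_i(g_s)=1+100\,i\,\big(w(s)-w(s-1)\big)\in[1/2,3/2].$$
For a block $B=\{g_{p+1},\dots,g_{p'}\}$, put $w(B)=w(p')-w(p)\in[-2,2]$. Then $v_i(B)=|B|+100\,i\,w(B)$.

Consider an EF1 allocation $A$ with at most $n+d$ blocks in a round $t\ge n\Lambda$. All values are positive and $t>n$, so every bundle is nonempty. Call an agent *simple* if she has exactly one block. At most $d$ agents are not simple.

If $i$ is simple and $j$ has $b_j$ blocks, their two EF1 conditions give $\big||A_i|-|A_j|\big|\le200n(1+b_j)+2$. Averaging over $j$ and using $\sum_jb_j\le2n$, we obtain
$$\big||A_i|-t/n\big|\le601n.\tag{12}$$
If $i<j$ are both simple, adding their EF1 conditions gives $100(j-i)\big(w(A_j)-w(A_i)\big)\ge-3$. Consequently, for any two simple agents,
$$w(A_j)>w(A_i)+0.03\quad\Longrightarrow\quad j>i.\tag{13}$$

Let $B_1,\dots,B_{12}$ be consecutive blocks of simple agents, beginning after position $p$. Put $\varphi=2\pi p/\Lambda$ and $\theta=2\pi t/(n\Lambda)$. By (12), the right end of $B_h$ is within $7212n$ of $p+ht/n$. Taking second differences of $w$, we get for $1\le h\le11$
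$$\Big|w(B_{h+1})-w(B_h)+4\sin^2(\theta/2)\sin(\varphi+h\theta)\Big|\le\frac{4\cdot2\pi\cdot7212n}{\Lambda}<0.03.\tag{14}$$
We compare two values of $\theta$ modulo $2\pi$.

- If $\theta\equiv2\pi/9$, then $\sin(\varphi+h\theta)\le-1/2$ for three consecutive $h\in\{1,\dots,11\}$. Since $2\sin^2(\pi/9)>0.2$, (13) and (14) show that some four consecutive owners have increasing indices.
- If $\theta\equiv2\pi/3$, then among any three consecutive $h$, one has $\sin(\varphi+h\theta)\ge1/2$. So no four consecutive owners have increasing indices.

For an integer $z\ge1$, these cases occur in rounds $t=n\Lambda(z+1/9)$ and $t'=n\Lambda(z+1/3)$, respectively. Hence no twelve agents can be simple and hold consecutive blocks in the same order in both rounds.

Suppose that fewer than $t/(2n)$ adjustments are made in rounds $t+1,\dots,t'$. Call an agent *stable* if she is simple in both rounds. There are at least $n-2d$ stable agents. By (12), each holds at least $t/(2n)$ items in round $t$, and so keeps at least one of them. The stable agents therefore appear in the same left-to-right order in both rounds.

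In each of the two rounds, the other agents hold at most $3d$ blocks. So the sequence of stable agents breaks into at most $6d+1$ runs whose blocks are consecutive in both rounds. Since $n-2d>11(6d+1)$, some run contains twelve agents, a contradiction.

Thus at least $t/(2n)\ge\Lambda z/2$ adjustments are made in rounds $t+1,\dots,t'$. These ranges are disjoint for different $z$. For $T\ge2n\Lambda$, summing over $1\le z\le T/(n\Lambda)-1$ gives $\Omega(T^2/(n^2\Lambda))=\Omega(T^2/n^3)$ adjustments. ∎

## 6 Conclusion and Future Work

For a fixed number of agents with additive valuations, maintaining EF1 takes quadratically many adjustments with one block per agent, and linearly many with a large enough constant number of blocks. Several questions remain open.

- How many blocks are needed for a linear number of adjustments? Our bounds are $(1+\Omega(1))n$ and a polynomial of large degree. We do not know whether $O(n)$ blocks suffice.
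- Can the guarantees of Theorem 1.1 be achieved in time polynomial in $n$ and $T$? Our construction relies on the exact divisions of Lemma 2.2.
- Our bound on adjustments is amortized, and items never leave. Can a bounded number of blocks be combined with few adjustments in every round, or with departures?
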